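\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\shortsection}[1]{\vspace*{1ex}\noindent{\bf #1.}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\AdvRisk}{\mathrm{AdvRisk}}
\newcommand{\InAdv}{\textnormal{In-AdvRisk}}
\newcommand{\Rob}{\mathrm{Rob}}
\newcommand{\dist}{\mathrm{dist}}

\title{Bounding the Intrinsic Robustness of Conditional Generative Models using Elementary Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

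\begin{document}
\maketitle

\begin{abstract}
Concentration of measure limits how robust an imperfect classifier can be. \citet{zhang2020} quantified this limit for data drawn from a conditional generative model. Their proof quotes the Gaussian isoperimetric inequality and then solves an optimization problem over the classes by an exchange argument. We prove their bounds at full strength without quoting isoperimetry or any substitute for it. The expansion of a latent error region is bounded by one derivative test, applied to Gaussian smoothings of the region and of its neighborhood. The optimization over classes is replaced by one weighted average. The argument also lets each class keep its own Lipschitz constant.
\end{abstract}

\section{Introduction}

A classifier that rarely errs on natural inputs may still err on small perturbations of most of them \citep{szegedy2014}. One explanation is geometric: under a concentrated distribution, even a small error region has a large neighborhood \citep{gilmer2018,fawzi2018,mahloujifar2019a}. \citet{zhang2020} developed this explanation for distributions in which each class is the image of a Gaussian vector under a locally Lipschitz generator. They bounded the adversarial risk of every classifier from below, and deduced an upper bound on \emph{intrinsic robustness}, the best robustness attainable within a family of imperfect classifiers.

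Their argument has two substantial parts. The first is the Gaussian isoperimetric inequality, which they cite. Its content cannot be avoided, because their risk bound implies it (Remark~\ref{rem:tight}). The second determines the best way to divide a given amount of error among the classes. It moves error between two classes, compares the resulting Gaussian integrals, and repeats this over the remaining classes.

This paper simplifies both parts:
\begin{itemize}
\item We prove the isoperimetric inequality directly in the form that robustness requires, as a bound on the measure of a neighborhood (Appendix~\ref{app:iso}). The proof consists of a one-line gradient estimate, the chain rule, and a derivative test at a maximum. It uses no symmetrization, tensorization, central limit theorem or stochastic calculus, and it does not pass through Bobkov's inequality or a notion of perimeter.
\item We derive the intrinsic robustness bound from a single weighted average, for all classes at once and without locating an optimizer (Appendix~\ref{app:rob}). This shortens the original proof even for a reader who takes isoperimetry for granted, and gives a slightly stronger statement (Theorem~\ref{thm:rob}).
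\end{itemize}

\shortsection{Notation}
Write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, and $\Delta$ for the Laplacian. The vector $Z$ is standard Gaussian in $\RR^d$, with law $\nu_d$. The standard normal density and distribution function are $\varphi$ and $\Phi$. For $A\subseteq\RR^d$, $\eta>0$ and $a\in[0,1]$, put
\[
A_\eta=\{z:\|z-z'\|\le\eta\text{ for some }z'\in A\},
\qquad
T_\eta(a)=\Phi\big(\Phi^{-1}(a)+\eta\big),
\]
where $T_\eta(0)=0$ and $T_\eta(1)=1$. The quantity $T_\eta(a)$ is continuous in $a$ and nondecreasing in both $a$ and $\eta$.

\section{Related Work}
\label{sec:related}

\citet{fawzi2018} obtained robustness limits by transferring Gaussian isoperimetry through a generator. \citet{zhang2020} extended the method to conditional generators that are only locally Lipschitz, and our short transfer step (Appendix~\ref{app:risk}) is theirs. Later work added label uncertainty to the notion of intrinsic robustness \citep{zhang2022}. These papers take isoperimetry as given.

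The inequality is due to \citet{sudakov1978} and \citet{borell1975}, who deduced it from isoperimetry on the sphere. The usual short proofs first establish a functional inequality. \citet{bobkov1997} does so with a two-point inequality, tensorization and the central limit theorem. \citet{bakry1996} use a diffusion semigroup, and \citet{capitaine1997} and \citet{barthe2000} use Brownian martingales. One then approximates indicators to obtain a perimeter bound, and integrates that bound over the radius. \citet{koirala2026} follows these stages in a recent extension to Ricci flows. Another route is through Ehrhard's inequality, which \citet{borell2003} proved by applying the maximum principle to three smooth heat flows transformed by $\Phi^{-1}$. Isoperimetry follows after passing to sets and taking a limit with large balls. \citet{vanhandel2018} recast Borell's equation as a stochastic game.

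The closest precedents for our argument are \citet{bakry1996} and \citet{borell2003}. The gradient estimate \eqref{eq:grad} is due to Bakry and Ledoux; see also \citet[Corollary~2.2]{bakry2015}. It is familiar in machine learning from randomized smoothing \citep{cohen2019,salman2019}, and our proof of it is the usual Neyman--Pearson comparison. Bakry and Ledoux already used this estimate to reach isoperimetry, through a semigroup interpolation that yields the functional inequality of \citet{bobkov1996}. We replace that interpolation, the passage to perimeter and the integration over the radius by a single comparison. From Borell we take the idea of applying the maximum principle to transformed heat flows. Maximizing over a ball of varying radius is a standard device in comparison arguments for partial differential equations \citep[e.g.,][]{caffarelli1987}. Our contribution is the comparison function \eqref{eq:H}, which we have not seen elsewhere, together with the averaging argument for the classes.

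\section{Preliminaries}

We use the setting of \citet{zhang2020}. Inputs lie in a metric space $(\cX,\rho)$ and have true labels $f^*:\cX\to[K]$. A \emph{conditional generative model} consists of maps $g_i:\RR^d\to\cX$ and class probabilities $p_i$, for $i\in[K]$. It generates the distribution $\mu=\sum_i p_i\mu_i$, where $\mu_i$ is the law of $g_i(Z)$. The events in the definitions below and in Condition~\ref{cond:lip} are understood to be measurable.

\begin{definition}
Let $f:\cX\to[K]$ be a classifier, with error region $E_f=\{x:f(x)\ne f^*(x)\}$. Its \emph{risk} is $\Risk_\mu(f)=\mu(E_f)$. Its \emph{adversarial risk} and \emph{in-distribution adversarial risk} at strength $\epsilon$ are
\begin{align*}
\AdvRisk_\mu^\epsilon(f)&=\Pr_{x\sim\mu}\big[\exists\,x'\in E_f:\ \rho(x,x')\le\epsilon\big],\\
\InAdv_\mu^\epsilon(f)&=\sum_{i=1}^K p_i\Pr\big[\exists\,z'\in g_i^{-1}(E_f):\ \rho\big(g_i(Z),g_i(z')\big)\le\epsilon\big].
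\end{align*}
\end{definition}

The second adversary has fewer choices than the first, so $\AdvRisk_\mu^\epsilon(f)\ge\InAdv_\mu^\epsilon(f)$.

\begin{definition}[\citealp{mahloujifar2019b}]
The \emph{intrinsic robustness} of a family $\cF$ of classifiers is
\[
\Rob_\mu^\epsilon(\cF)=1-\inf_{f\in\cF}\AdvRisk_\mu^\epsilon(f).
\]
\end{definition}

For $\alpha\in(0,1]$, the two families of interest are
\[
\cF_\alpha=\{f:\Risk_\mu(f)\ge\alpha\},
\qquad
\tilde\cF_\alpha=\{f:\Risk_{\mu_i}(f)\ge\alpha\text{ for all }i\in[K]\}.
\]

\section{Main Theoretical Results}

We now state the two theorems of \citet[Section~4]{zhang2020}. Their hypothesis, which we leave unchanged, says that a short step in latent space is usually a short step in input space.

\begin{condition}
\label{cond:lip}
The numbers $\epsilon>0$, $r>0$, $\delta\in(0,1]$ and $L_i=L_i(r)$ satisfy, for each $i\in[K]$, both $rL_i\ge\epsilon$ and $\nu_d(G_i)\ge1-\delta$, where
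\[
G_i=\big\{z:\ \rho\big(g_i(z),g_i(z')\big)\le L_i\|z-z'\|\text{ whenever }\|z-z'\|\le r\big\}.
\]
\end{condition}

The geometric input is the following classical inequality, which we prove from first principles in Appendix~\ref{app:iso}.

\begin{lemma}[Gaussian isoperimetry]
\label{lem:iso}
For every measurable $A\subseteq\RR^d$ and every $\eta>0$,\footnote{The proof bounds the measure of compact subsets of $A_\eta$. The left side may therefore be read as inner measure, and measurability of $A_\eta$ is never needed.}
\[
\nu_d(A_\eta)\ge T_\eta\big(\nu_d(A)\big).
\]
\end{lemma}

Applying the lemma to the latent error region of each class gives the first theorem (Appendix~\ref{app:risk}).

\begin{theorem}
\label{thm:risk}
Under Condition~\ref{cond:lip}, every classifier $f$ satisfies
\[
\AdvRisk_\mu^\epsilon(f)\ge\InAdv_\mu^\epsilon(f)\ge
\sum_{i=1}^K p_i\,\Phi\Big(\Phi^{-1}\big(\Risk_{\mu_i}(f)\big)+\frac{\epsilon}{L_i}\Big)-\delta .
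\]
\end{theorem}

The second theorem removes the dependence on the individual class risks (Appendix~\ref{app:rob}).

\begin{theorem}
\label{thm:rob}
Assume Condition~\ref{cond:lip}. If $0<\alpha\le\min_i p_i$, then
\begin{equation}
\label{eq:rob1}
\Rob_\mu^\epsilon(\cF_\alpha)\le1+\delta-\min_{i\in[K]}\Big\{p_i\,\Phi\Big(\Phi^{-1}\Big(\frac{\alpha}{p_i}\Big)+\frac{\epsilon}{L_i}\Big)\Big\}.
\end{equation}
For every $\alpha\in(0,1]$,
\begin{equation}
\label{eq:rob2}
\Rob_\mu^\epsilon(\tilde\cF_\alpha)\le1+\delta-\sum_{i=1}^K p_i\,\Phi\Big(\Phi^{-1}(\alpha)+\frac{\epsilon}{L_i}\Big).
\end{equation}
\end{theorem}

Replacing every $L_i$ by $L_{\max}=\max_iL_i$ can only increase the right sides, and gives exactly the bounds stated by \citet{zhang2020}.

\begin{remark}
\label{rem:idea}
The idea behind our proof of Lemma~\ref{lem:iso} is as follows. Smooth the indicator of $A$ with Gaussian noise of variance $t$, and apply $T_\eta$. The resulting function $w$ fails to solve the heat equation by at most $\frac{\eta}{2\sqrt t}\|\nabla w\|$. An adversary who moves uphill at speed $\frac{\eta}{2\sqrt t}$ can make up this defect. The total distance traveled is $\int_0^1\frac{\eta}{2\sqrt t}\,dt=\eta$, which is exactly the permitted perturbation.
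\end{remark}

\begin{remark}
\label{rem:tight}
Let $K\ge2$, give $\cX=\RR^d\times\{2\epsilon,4\epsilon,\dots,2K\epsilon\}$ the Euclidean metric, and set $g_i(z)=(L_iz,2i\epsilon)$ and $f^*(g_i(z))=i$. For large $r$, Condition~\ref{cond:lip} holds with every $\delta$. A classifier with error region $g_j(A)$ has risk $p_j\nu_d(A)$ and adversarial risk $p_j\nu_d(A_{\epsilon/L_j})$. Letting $\delta\to0$ shows that Theorem~\ref{thm:risk} implies Lemma~\ref{lem:iso}. Taking $j$ to attain the minimum in \eqref{eq:rob1}, and $A$ to be a half-space of measure $\alpha/p_j$ (all of $\RR^d$ if $\alpha=p_j$), shows that \eqref{eq:rob1} is sharp up to the term $\delta$.
\end{remark}

\section{Conclusions}

The robustness limits of \citet{zhang2020}, including the isoperimetric inequality on which they rest, follow from a derivative test and a weighted average. The proof also connects two uses of Gaussian noise in adversarial learning. The gradient estimate that certifies a smoothed classifier is, when applied at every noise level up to one, enough to force the sharp expansion of every error region.

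\appendix
\section{Proofs of the Main Results}

\subsection{Proof of Lemma~\ref{lem:iso}}
\label{app:iso}

\begin{proof}
The case $\nu_d(A)=0$ is trivial. By inner regularity of $\nu_d$ and continuity of $T_\eta$, we may assume that $A$ is compact and has positive measure. For $t>0$ and $x\in\RR^d$, define
\[
q(t,x)=\Pr\big[x+\sqrt t\,Z\in A\big]\in(0,1),\qquad u=\Phi^{-1}(q),\qquad w=\Phi(u+\eta)=T_\eta(q).
\]
Write $\Box=\partial_t-\frac12\Delta_x$. Differentiating the Gaussian density shows that $q$ is smooth, that $\Box q=0$, and that $\sqrt t\,\nabla q=\EE[ZJ]$, where $J$ is the indicator of the event $x+\sqrt t\,Z\in A$.

\shortsection{Step 1: the gradient estimate}
Fix $(t,x)$ and a unit vector $v$, and put $\xi=v\cdot Z$. Since $\xi$ is standard normal and $\EE J=\Phi(u)$,
\[
\sqrt t\;v\cdot\nabla q=\EE\big[(\xi+u)J\big]-u\Phi(u)\le\EE\big[\max(\xi+u,0)\big]-u\Phi(u)=\varphi(u).
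\]
As $\nabla q=\varphi(u)\nabla u$, this gives
\begin{equation}
\label{eq:grad}
\|\nabla u\|\le1/\sqrt t .
\end{equation}

\shortsection{Step 2: the chain rule}
Since $\varphi'(s)=-s\varphi(s)$, every constant $c$ satisfies
\[
\Box\,\Phi(u+c)=\varphi(u+c)\Big(\Box u+\frac{u+c}{2}\|\nabla u\|^2\Big).
\]
For $c=0$ the left side is $\Box q=0$, so $\Box u+\frac u2\|\nabla u\|^2=0$. Taking $c=\eta$ and using \eqref{eq:grad}, we get
\begin{equation}
\label{eq:defect}
\Box w=\frac\eta2\,\varphi(u+\eta)\|\nabla u\|^2=\frac\eta2\,\|\nabla u\|\,\|\nabla w\|\le\frac{\eta}{2\sqrt t}\,\|\nabla w\|.
\end{equation}

\shortsection{Step 3: the derivative test}
Fix $\kappa>0$. Let $h(t,x)=\Pr[x+\sqrt t\,Z\in A_{\eta+3\kappa}]$, which also satisfies $\Box h=0$. For $t\in(0,1]$, $x\in\RR^d$ and $\|e\|\le1$, define
\begin{equation}
\label{eq:H}
H(t,x,e)=w(t,y)-h(t,x)-\kappa t,
\qquad\text{where }\ y=x+\big(\eta(1-\sqrt t)+\kappa\big)e .
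\end{equation}
It suffices to show that $H\le0$. Indeed, $H(1,0,0)\le0$ reads $T_\eta(\nu_d(A))\le\nu_d(A_{\eta+3\kappa})+\kappa$, and $A_{\eta+3\kappa}$ decreases to $A_\eta$ as $\kappa\downarrow0$ because $A$ is compact.

Suppose that $\sup H>0$. Then the supremum is attained, because a maximizing sequence can approach neither $\|x\|=\infty$ nor $t=0$:
\begin{itemize}
\item As $\|x\|\to\infty$, we have $H\le w(t,y)\to0$ uniformly in $t$ and $e$, since $A$ is bounded and $\|y-x\|\le\eta+\kappa$.
\item As $t\to0$, the number $m=\Pr[\sqrt t\,\|Z\|>\kappa]$ tends to $0$. If $\dist(y,A)>\kappa$, then $q(t,y)\le m$, so $H\le T_\eta(m)$. Otherwise $\dist(x,A)\le\eta+2\kappa$, so $h(t,x)\ge1-m$ and $H\le m$.
\end{itemize}
At a maximum point, $\Delta_xH\le0$ and $\partial_tH\ge0$ (also when $t=1$), so $\Box H\ge0$. The first-order condition in $e$ says that $(e'-e)\cdot\nabla w(t,y)\le0$ whenever $\|e'\|\le1$, so $e\cdot\nabla w(t,y)=\|\nabla w(t,y)\|$. Differentiating \eqref{eq:H} with $e$ fixed and applying \eqref{eq:defect} now gives
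\[
0\le\Box H=(\Box w)(t,y)-\frac{\eta}{2\sqrt t}\,e\cdot\nabla w(t,y)-\kappa\le-\kappa,
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}
\label{app:risk}

\begin{proof}
Fix $i$, and let $\eta_i=\epsilon/L_i\in(0,r]$ and $A=g_i^{-1}(E_f)$, so that $\nu_d(A)=\Risk_{\mu_i}(f)$. If $z\in A_{\eta_i}\cap G_i$, then some $z'\in A$ has $\|z-z'\|\le\eta_i\le r$, and hence $\rho(g_i(z),g_i(z'))\le\epsilon$. By Lemma~\ref{lem:iso}, the $i$th probability in the definition of $\InAdv_\mu^\epsilon(f)$ is therefore at least
\[
\nu_d(A_{\eta_i})-\delta\ge T_{\eta_i}\big(\Risk_{\mu_i}(f)\big)-\delta .
\]
Multiply by $p_i$ and sum over $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rob}}
\label{app:rob}

\begin{proof}
Write $a_i=\Risk_{\mu_i}(f)$ and $\eta_i=\epsilon/L_i$. By Theorem~\ref{thm:risk}, it suffices to bound $\sum_ip_iT_{\eta_i}(a_i)$ from below. If $f\in\tilde\cF_\alpha$, then every $a_i\ge\alpha$, which gives \eqref{eq:rob2}.

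The derivative $T_\eta'(a)=\exp(-\eta\Phi^{-1}(a)-\eta^2/2)$ decreases in $a$, so $T_\eta$ is concave. As $T_\eta(0)=0$, it follows that $T_\eta(\lambda a)\ge\lambda T_\eta(a)$ for $\lambda,a\in[0,1]$. For $f\in\cF_\alpha$, let $\lambda_i=p_ia_i/\Risk_\mu(f)$ be the share of the errors that falls in class $i$. Then $\sum_i\lambda_i=1$ and $a_i\ge\lambda_i\alpha/p_i$, so
\[
\sum_{i=1}^Kp_i\,T_{\eta_i}(a_i)\ \ge\ \sum_{i=1}^K\lambda_i\,p_i\,T_{\eta_i}\Big(\frac{\alpha}{p_i}\Big)\ \ge\ \min_{i\in[K]}\,p_i\,T_{\eta_i}\Big(\frac{\alpha}{p_i}\Big).
\]
This gives \eqref{eq:rob1}.
\end{proof}

\end{document}
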